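# Gradual Dynamic Pricing on Undirected Networks: Revenue without Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist commits to an increasing price sequence and sells to $n$ forward-looking buyers, each of whom benefits from earlier purchases by her neighbors. Makhdoumi, Malekian and Ozdaglar (2017) treat a block model of this problem by selecting one of many equilibria, under a condition that makes all in-degrees equal. We ask what a slowly rising price earns on other networks, and whether the answer depends on the equilibrium.

We show that, asymptotically, it does not depend on the equilibrium when the network is undirected and each buyer's links are individually weak. We assume that the network's largest eigenvalue times the maximal valuation density is below one, that each buyer may have a valuation too low to buy, and that the price rises in small steps by more than the largest degree. All Bayes–Nash equilibria then have the same expected revenue and sales curve, up to an explicit error. No block structure is needed. The common outcome solves a convex program, and its sales curve is concave and piecewise linear, with slopes given by the reciprocal network effects of subnetworks.

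If the hazard rate is also monotone, a common gradual price increase with personalized starting prices is asymptotically optimal among all posted-price policies, in every equilibrium. On regular networks the starting prices can be equal.

## 1 Introduction

When a product improves with use, each buyer would like her neighbors to adopt it before she does. A seller can charge for this privilege by raising the price over time. Her revenue then depends on who ends up waiting for whom, which is decided in a game among the buyers.

Makhdoumi, Malekian and Ozdaglar (2017), henceforth MMO, show by example that this game can have many equilibria. They therefore pass to a block model with interaction matrix $E$ and select the equilibrium in which every block is indifferent between consecutive periods. They obtain a linear price sequence governed by the *network effect* $\Psi(E)=1/(\mathbf 1^TE^{-1}\mathbf 1)$. Their assumption forces all buyers to have the same weighted in-degree (Remark 1). On other networks some groups may strictly prefer to wait, and the order of adoption is itself unknown.

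In this paper we ask whether a slowly rising price has a well-defined revenue on a general network. We work in the original $n$-buyer game and allow all of its Bayes–Nash equilibria, including those in which buyers condition on the identities of earlier purchasers.

Our main result (Theorem 2) gives a positive answer for undirected networks. It requires a spectral bound on the network, a positive probability that each buyer never buys, and a total price increase exceeding the largest degree. If the price steps are at most $\Delta$ and the rows of the weight matrix have Euclidean norm at most $\gamma$, then the revenue per buyer in every equilibrium is within $O(\sqrt{\Delta+\gamma})$ of a single number, which a convex program determines. The result covers block models, and also sparse graphs with bounded total weight per buyer spread evenly over a slowly growing number of neighbors.

Two observations drive the proof. First, an undirected link between two purchasers pays its weight to whichever of them buys later, so the competition over timing is essentially zero-sum. This alone does not fix the revenue, since equilibria might divide the surplus differently between buyers and seller. Second, the network benefit depends only on the *order* of purchases. One equilibrium can therefore be tested against every monotone reparametrization of another, and this pins down the whole sales curve.

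We then draw consequences for the seller under a monotone hazard rate. MMO's discriminatory prices give each block its own slope. We show that a common slope with personalized starting prices is already asymptotically optimal in every equilibrium (Theorem 3). We also explain why block sizes do not appear in MMO's formula. For a class of symmetric matrices, its long-horizon limit is exactly the revenue that a seller can guarantee without knowing those sizes (Corollary 1).

### 1.1 Related Literature

Our work connects pricing with network effects to the theory of zero-sum and large games.

#### 1.1.1 Pricing with Network Effects

Candogan et al. (2012) and Bloch and Quérou (2013) study static prices on networks. In Hartline et al. (2008) the seller chooses the order in which buyers are approached. AhmadiPourAnari et al. (2013) let a continuum of buyers choose their purchase dates. They study existence and uniqueness of equilibrium, and give approximation schemes for a single-type model and a linear model. MMO is the closest work. It allows directed networks and any fixed horizon, whereas we need undirected networks and small price steps. To our knowledge, no earlier result determines revenue across all equilibria on general undirected networks.

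#### 1.1.2 Zero-Sum and Large Games

Our limit model resembles an all-pay auction in which one bid is used against all neighbors. Revenue in all-pay auctions can depend on the equilibrium (Baye et al., 1996). The convexity we use is familiar from zero-sum polymatrix games (Cai et al., 2016) and stable games (Hofbauer and Sandholm, 2009). In the former, equilibrium payoffs need not be unique.

Hajiaghayi and Shin (2026) study the related Bertrand network game. For a *fixed payoff vector*, they describe its equilibria by a continuous linear program and show that a weighted aggregate distribution is unique, concave and piecewise linear in a transformed price. Lemma 3 and Proposition 1 below are analogues of their gap identity and their description of this shape. What we add is Lemma 5, which compares outcomes with *different* payoff vectors and gives a quantitative bound.

Lemma 2 uses the principle that few players can be pivotal (Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000). Lemma 1 is a mean-field bound in the spirit of Basak and Mukherjee (2017). The revenue bound in Section 6 starts from the argument of Myerson (1981).

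### 1.2 Notation

For $x,y\in\mathbb R^n$ we write $\langle x,y\rangle=\frac1n\sum_i x_iy_i$ and $\|x\|=\langle x,x\rangle^{1/2}$. For a nonnegative symmetric matrix $G=(g_{ij})$, let $\lambda$ be its largest eigenvalue and set

$$d_i=\sum_j g_{ij},\qquad \bar d=\max_i d_i,\qquad \gamma=\max_i\Big(\sum_j g_{ij}^2\Big)^{1/2}.$$

The network is *regular* if all $d_i$ are equal. We write $E_J$ for a principal submatrix and $E_J^+$ for its Moore–Penrose inverse.

### 1.3 Outline

Sections 2 and 3 give the model and two bounds on buyers' utility. Section 4 solves a limit model, and Section 5 shows that it describes every equilibrium. Section 6 treats optimal prices, Section 7 returns to the network effect, and Section 8 concludes. Proofs not given in the text are in the Appendix.

## 2 Model Description

A monopolist with zero cost sells to $n$ unit-demand buyers in periods $t=0,\dots,T$. Valuations are private and independent. They have distribution $F$ on $[\underline v,1]$, with a continuous density $0<f\le\kappa$, and $\underline v$ may be negative. The inverse demand $P(s)=F^{-1}(1-s)$ therefore satisfies $P'\le-1/\kappa$.

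Let $\tau_j$ be the period in which $j$ buys, with $\tau_j=\infty$ if she never does. As in MMO, buyer $i$ obtains

$$v_i-p_{it}+\sum_{j\ne i}g_{ij}\mathbf 1\{\tau_j<t\}$$

from buying in period $t$ at price $p_{it}$, and zero from not buying. The weights $g_{ij}$ are nonnegative. Past purchases are public, and buyers may randomize independently. By *equilibrium* we mean any Bayes–Nash equilibrium, so every perfect Bayesian equilibrium is included. Each buyer has finitely many contingent plans, so an equilibrium exists (Milgrom and Weber, 1985).

In a *block model*, block $h$ holds a fraction $\alpha_h$ of the buyers, and $g_{ij}=E_{hk}/n$ for $i$ in block $h$ and $j$ in block $k$. We allow nonzero $g_{ii}$, which does not affect the game. Every network is a block model with singleton blocks and $E=nG$.

**Remark 1.** With $A=\operatorname{diag}(\alpha)$, Assumption 1 of MMO requires $(EA)^{-1}\mathbf 1\le(\mathbf 1^TE^{-1}\mathbf 1)\mathbf 1$. Both sides have the same $\alpha$-weighted sum, so equality holds. Thus $E\alpha=\Psi(E)\mathbf 1$, and all in-degrees coincide.

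**Definition 1.** Prices are *$\Delta$-gradual* with *starting prices* $b=(b_i)$ if $p_{it}=b_i+z_t$, where

$$0=z_0<z_1<\dots<z_T,\qquad z_{t+1}-z_t\le\Delta,\qquad z_T>\bar d.$$

We call $z_t$ the *premium*. The prices are *anonymous* if all $b_i$ are equal.

The leading example is the linear sequence $z_t=t\Delta$.

**Assumption 1.** $G$ is symmetric and $\kappa\lambda<1$.

**Assumption 2.** There is $\pi>0$ such that $F(b_i-d_i)\ge\pi$ for all $i$.

For uniform valuations on $[0,1]$, Assumption 1 asks that $I-G$ be positive definite, a strict form of the condition MMO use for price discrimination. Assumption 2 says that with probability at least $\pi$ a buyer would not buy even if all her neighbors had.

Given an equilibrium, let $X_i=\mathbf 1\{\tau_i<\infty\}$ and $Z_i=z_{\tau_i}$, with $z_\infty=\infty$. Define

$$\tilde x_i=\mathbb EX_i,\qquad \tilde M_i(z)=\mathbb P[Z_i\le z],\qquad \tilde Q=\frac1n\sum_i\tilde M_i,\qquad \tilde c=\int z\,d\tilde Q(z).$$

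We call $\tilde Q$ the *sales curve*. The expected revenue per buyer is $\tilde R=\langle b,\tilde x\rangle+\tilde c$.

## 3 Preliminary Characterizations

We bound the buyers' total utility from above and below. Define

$$D_i(u)=1-F(b_i-u),\qquad S_i(u)=\mathbb E(v_i-b_i+u)^+,\qquad W_i(y)=\int_0^y(P(s)-b_i)\,ds.$$

Here $D_i(u)$ and $S_i(u)$ are the demand and surplus of a buyer who gains $u$ from timing her purchase well. The function $S_i$ is convex, with $S_i'=D_i$. The function $y\mapsto W_i(y)+uy$ is $1/\kappa$-strongly concave on $[0,1]$ and attains its maximum $S_i(u)$ at $y=D_i(u)$. Hence

$$W_i(y)+uy\le S_i(u)-\frac{(y-D_i(u))^2}{2\kappa}.\tag{3.1}$$

Equilibrium purchases can be correlated through the public history. The first lemma shows that correlation creates almost no surplus.

**Lemma 1.** *Suppose Assumption 1 holds. Let $w_1,\dots,w_n$ be bounded independent random variables with $\mathbb P[w_i\in I]\le\kappa|I|$ for every interval $I$. Let $X$ be any random vector in $\{0,1\}^n$ on the same probability space, and let $x=\mathbb EX$. Choose thresholds $\theta_i$ so that $Y_i=\mathbf 1\{w_i\ge\theta_i\}$ has mean $x_i$. Then*

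$$\frac1n\,\mathbb E\Big[\sum_iw_iX_i+\sum_{i<j}g_{ij}X_iX_j\Big]\le\frac1n\sum_i\mathbb E[w_iY_i]+\frac12\langle x,Gx\rangle+\gamma .$$

A buyer who delays may change what others do. The second lemma shows that, on average, such reactions cost her little.

**Lemma 2.** *Suppose $G$ is symmetric, Assumption 2 holds, and prices are $\Delta$-gradual. In any equilibrium, let $U_i$ be buyer $i$'s expected utility and let*

$$\tilde u_i=\max_{z\ge0}\{(G\tilde M(z))_i-z\}.$$

*Then*

$$\frac1n\sum_iU_i\ge\frac1n\sum_iS_i(\tilde u_i)-\Delta-\frac{3\gamma}{\sqrt\pi}.$$

## 4 The Limit Model and Buyers' Equilibrium

In the limit model the premium is continuous, and each buyer faces the expected purchases of her neighbors.

A *plan* $(\mu,u)$ consists of a vector $u\in\mathbb R^n$ and measures $\mu_i$ on $[0,\infty)$ with bounded support and total masses $x_i\le1$. We write $M_i(z)=\mu_i([0,z])$ and $M_i(z-)=\mu_i([0,z))$, and set

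$$Q=\frac1n\sum_iM_i,\qquad c=\int z\,dQ,\qquad H(a)=\int\min(z,a)\,dQ=\int_0^a\big(Q(\infty)-Q(z)\big)dz.$$

In particular $H(\infty)=c$. The same quantities for a second plan carry tildes.

**Definition 2.** A plan is *feasible* if

$$(GM(z))_i-z\le u_i\quad\text{for all } i \text{ and all } z\ge0.\tag{4.1}$$

A feasible plan is a *limit equilibrium* if $x_i=D_i(u_i)$ for all $i$ and

$$(GM(z-))_i-z=u_i\quad\text{for $\mu_i$-almost every } z,\text{ for all } i.\tag{4.2}$$

Its revenue is $R=\langle b,x\rangle+c$.

Thus no premium gives buyer $i$ a net gain above $u_i$, and she buys only at premiums that attain it. Note that (4.1) implies $u\ge0$. The next two lemmas express the zero-sum nature of timing and give existence.

**Lemma 3.** *Let $G$ be symmetric. Every feasible plan satisfies*

$$\Lambda(\mu,u):=\langle u,x\rangle+c-\tfrac12\langle x,Gx\rangle\ge0,$$

*with equality if and only if (4.2) holds. In that case $g_{ij}\,\mu_i(\{z\})\,\mu_j(\{z\})=0$ for all $i,j,z$.*

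**Lemma 4.** *Let $G$ be symmetric, and let $D_i:\mathbb R\to[0,1]$ be arbitrary continuous functions. There is a feasible plan satisfying (4.2), with $x_i=D_i(u_i)$ and $0\le u_i\le d_i$.*

We next compare two plans after changing the clock of one of them.

**Lemma 5 (Time change).** *Let $G$ be symmetric. For two feasible plans, set*

$$\Gamma=\langle u,\tilde x\rangle+\langle\tilde u,x\rangle+c+\tilde c-\langle x,G\tilde x\rangle.$$

*For every increasing bijection $\sigma$ of $[0,\infty)$,*

$$\Gamma\ge\int(z-\sigma(z))\,dQ(z)+\int(w-\sigma^{-1}(w))\,d\tilde Q(w).\tag{4.3}$$

*Consequently, $\Gamma\ge\big(\sqrt{H(a)}-\sqrt{\tilde H(a)}\big)^2$ for every $a\in(0,\infty]$.*

**Proof.** For all $z,w\ge0$ we have

$$1\le\mathbf 1\{w\le\sigma(z)\}+\mathbf 1\{z\le\sigma^{-1}(w)\}.$$

Integrate against $\frac1n g_{ij}\,\mu_i(dz)\tilde\mu_j(dw)$ and sum over $i,j$. By symmetry of $G$,

$$\langle x,G\tilde x\rangle\le\frac1n\sum_i\int\big(G\tilde M(\sigma(z))\big)_i\,d\mu_i(z)+\frac1n\sum_j\int\big(GM(\sigma^{-1}(w))\big)_j\,d\tilde\mu_j(w).$$

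By (4.1), the right side is at most $\langle\tilde u,x\rangle+\int\sigma\,dQ+\langle u,\tilde x\rangle+\int\sigma^{-1}d\tilde Q$. This proves (4.3).

For the last claim we may take $a$ finite, since supports are bounded. Exchanging the plans if necessary, assume $\tilde H(a)\ge H(a)$. For $s\ge1$, let $\sigma(z)=z+(s-1)\min(z,a)$. Then $\sigma^{-1}(w)=w-(1-1/s)\min(w,sa)$, so

$$\Gamma\ge(1-s)H(a)+(1-1/s)\tilde H(sa)\ge H(a)+\tilde H(a)-sH(a)-\tilde H(a)/s.$$

Take $s=\sqrt{\tilde H(a)/H(a)}$, or let $s\to\infty$ if $H(a)=0$. ∎

We can now characterize the limit equilibria. Define

$$\Phi(\mu,u)=\frac1n\sum_i\big[S_i(u_i)-W_i(x_i)\big]+c-\frac12\langle x,Gx\rangle.$$

**Theorem 1.** *Suppose Assumption 1 holds. Then $\Phi$ is convex, its minimum over feasible plans is zero, and its minimizers are exactly the limit equilibria. If $(\mu,u)$ is a limit equilibrium and $(\tilde\mu,\tilde u)$ is feasible, then for every $a\in(0,\infty]$,*

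$$\Phi(\tilde\mu,\tilde u)\ge\frac{1-\kappa\lambda}{2\kappa}\|x-\tilde x\|^2+\Big(\sqrt{H(a)}-\sqrt{\tilde H(a)}\Big)^2.\tag{4.4}$$

*In particular, all limit equilibria have the same $x$, $Q$ and $R$.*

**Proof.** Convexity follows because $S_i$ is convex, $-W_i$ is $1/\kappa$-strongly convex, $\lambda<1/\kappa$, and $x$ and $c$ are linear in $\mu$. Next,

$$\Phi=\frac1n\sum_i\big[S_i(u_i)-W_i(x_i)-u_ix_i\big]+\Lambda .$$

By (3.1) and Lemma 3, this is nonnegative on feasible plans and vanishes exactly at limit equilibria. These exist by Lemma 4.

For (4.4), we use convexity of $S_i$, then (3.1), then $\Lambda(\mu,u)=0$:

$$
\begin{aligned}
S_i(\tilde u_i)&\ge S_i(u_i)+x_i(\tilde u_i-u_i),\\
-W_i(\tilde x_i)&\ge-S_i(u_i)+u_i\tilde x_i+(\tilde x_i-x_i)^2/(2\kappa),\\
-\tfrac12\langle\tilde x,G\tilde x\rangle&\ge-\langle x,G\tilde x\rangle+\langle u,x\rangle+c-\tfrac\lambda2\|x-\tilde x\|^2.
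\end{aligned}
$$

Average the first two lines over $i$, then add the third line and $\tilde c$. This gives

$$\Phi(\tilde\mu,\tilde u)\ge\Gamma+\frac{1-\kappa\lambda}{2\kappa}\|x-\tilde x\|^2,$$

and Lemma 5 yields (4.4). Finally, $x$ and $H$ determine $Q$ and $R$. ∎

The constraints (4.1) are linear. Rounding all premiums of a limit equilibrium up to multiples of $\delta$ preserves feasibility and raises $\Phi$ by at most $\delta$. By (4.4), a finite convex program on this grid therefore determines $R$ to within $O(\sqrt\delta)$.

MMO's network effect reappears in the shape of the sales curve.

**Proposition 1.** *Let $G$ be a symmetric block model with matrix $E$. In any limit equilibrium, $Q$ is concave and piecewise linear on $[0,\infty)$, with finitely many pieces. Each positive slope equals $\mathbf 1^TE_J^+\mathbf 1$ for a set $J$ of blocks that buy simultaneously. When $E_J$ is invertible, this slope is $1/\Psi(E_J)$.*

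After a possible burst of sales at the starting price, the premium is thus a convex piecewise linear function of cumulative sales. MMO's solution corresponds to a single piece, with $J$ the set of all blocks.

## 5 Equilibrium Revenue

We now return to the $n$-buyer game and state our main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and prices are $\Delta$-gradual. Let $x$, $Q$ and $R$ be the common outcome of the limit equilibria, and set*

$$\varepsilon=\Delta+\frac{4\gamma}{\sqrt\pi},\qquad K=\sqrt{\frac{2\kappa}{1-\kappa\lambda}}.$$

*Every equilibrium of the $n$-buyer game satisfies:*

*(a) $\|\tilde x-x\|\le K\sqrt\varepsilon$;*

*(b) $|\tilde R-R|\le\big(K\|b\|+\sqrt{2\lambda}\big)\sqrt\varepsilon+\varepsilon$;*

*(c) $|\tilde Q(a)-Q(a)|\le K\sqrt\varepsilon+5(\varepsilon/a)^{1/4}$ for every $a>0$.*

**Proof.** Let $\tilde\mu_i$ be the measure with distribution function $\tilde M_i$, and take $\tilde u$ from Lemma 2. The plan $(\tilde\mu,\tilde u)$ is feasible by construction.

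A link benefits at most one of its endpoints, and only if both buy. Hence

$$\frac1n\sum_iU_i\le\frac1n\mathbb E\Big[\sum_i(v_i-b_i)X_i+\sum_{i<j}g_{ij}X_iX_j\Big]-\tilde c.$$

Apply Lemma 1 with $w_i=v_i-b_i$, for which $\mathbb E[w_iY_i]=W_i(\tilde x_i)$. We obtain

$$\frac1n\sum_iU_i\le\frac1n\sum_iW_i(\tilde x_i)+\frac12\langle\tilde x,G\tilde x\rangle-\tilde c+\gamma.$$

Comparing with Lemma 2 gives $\Phi(\tilde\mu,\tilde u)\le\varepsilon$. By (4.4), part (a) holds and

$$\Big|\sqrt{\tilde H(a)}-\sqrt{H(a)}\Big|\le\sqrt\varepsilon\quad\text{for all }a\in(0,\infty].\tag{5.1}$$

Since $\Lambda(\mu,u)=0$ and $u\ge0$, we have $c\le\frac12\langle x,Gx\rangle\le\lambda/2$. Taking $a=\infty$ in (5.1) gives $|\tilde c-c|\le\sqrt{2\lambda\varepsilon}+\varepsilon$. Together with (a), this proves (b).

For (c), fix $a>0$ and write $B=Q(\infty)-Q$ and $\tilde B=\tilde Q(\infty)-\tilde Q$. On $[0,2a]$ both $H$ and $\tilde H$ are at most $2a$, so (5.1) gives $|H-\tilde H|\le e:=2\sqrt{2a\varepsilon}$ there. These functions are integrals of the nonincreasing functions $B$ and $\tilde B$. Thus, for $0<h\le a$,

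$$B(a+h)-2e/h\le\tilde B(a)\le B(a-h)+2e/h.$$

Since $Q$ is concave and takes values in $[0,1]$, we have $|Q(a\pm h)-Q(a)|\le h/a$. Choosing $h=\sqrt{2ea}$ yields

$$|\tilde B(a)-B(a)|\le2\sqrt{2e/a}\le5(\varepsilon/a)^{1/4}.$$

If this $h$ exceeds $a$, the bound exceeds one and holds trivially. Finally, $|\tilde Q(\infty)-Q(\infty)|\le K\sqrt\varepsilon$ by (a). ∎

Theorem 2 has the following implications.

- The error vanishes as $\Delta,\gamma\to0$ when the other parameters in the bounds stay fixed. In a block model, $\gamma\le\max_{h,k}E_{hk}/\sqrt n$. If each buyer has $k$ links of weight $d/k$, then $\gamma=d/\sqrt k$, however large $n$ is.
- The limit outcome depends on the prices only through $b$. Gradual sequences with the same starting prices are asymptotically equivalent, whether or not they are linear.
- On a regular network of degree $d>0$ with anonymous starting price $b$, let $q=1-F(b)$. Taking $u=0$ and spreading each $\mu_i$ uniformly over $[0,dq]$ gives a limit equilibrium, so $R=bq+dq^2/2$. This is the long-horizon form of MMO's revenue expression, now valid in every equilibrium.

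In the following examples valuations are uniform on $[0,1]$, and $m_h$ denotes the sales to block $h$ as a fraction of all buyers. The first example solves an irregular network.

**Example 1 (Two-sided market).** Let $E_{12}=E_{21}=w$ and $E_{11}=E_{22}=0$, with $\alpha_1<\alpha_2$. Take an anonymous starting price with $0<w\le b<1$, and let $q=1-b$. Set

$$m_2=\alpha_2q,\qquad m_1=\alpha_1q\,\frac{1+w\alpha_2}{1+w\alpha_1}.$$

A mass $m_2-m_1$ of the larger side buys at once. Both sides then buy at rate $1/w$ until the premium reaches $wm_1$. This is a limit equilibrium with $u_1=w(m_2-m_1)$ and $u_2=0$. Every equilibrium therefore earns $b(m_1+m_2)+wm_1^2$, up to the error in Theorem 2. The revenue depends on the block sizes, although $\Psi(E)=w/2$ does not.

The next two examples show that neither part of Assumption 1 can be dropped from the uniqueness claim in Theorem 1.

**Example 2 (Directed links).** Take three equal blocks, an anonymous $b\in(0,1)$, $q=1-b$, and

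$$E=w\begin{pmatrix}1&0&2\\2&1&0\\0&2&1\end{pmatrix}$$

with $w>0$ small. All in-degrees and out-degrees equal $w$. In one limit equilibrium the blocks buy together, $u=0$, and the revenue is $bq+wq^2/2$.

In another, blocks 1, 2 and 3 buy in turn, each at rate $1/w$. Here $u=(0,\,wm_1,\,w(m_2-m_1))$ and $m_h=(q+u_h)/3$. Feasibility requires $m_1\le m_2$ and $m_3\le m_2$, and both hold for small $w$. Total sales are now some $q'>q$, and the revenue is $bq'+wq'^2/2$.

**Example 3 (Strong links).** Take $\alpha=(12,14,20)/46$, $b=(0,1,1.6)$, and

$$E=2.3\begin{pmatrix}0&20&8\\20&0&14\\8&14&9\end{pmatrix}.$$

Measure sales in units of $1/46$. Let $\ell_1(1,0,0)$ be sold at premium zero. Next let $\ell_2(1,1,0)$ be sold uniformly over a premium interval of length $\ell_2$, and then $\ell_3(4,7,10)$ over one of length $11\ell_3$. Conditions (4.1) and (4.2) hold with $u=(0,\ \ell_1,\ 0.4\ell_1+0.1\ell_2)$.

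The choices $\ell=(1,7,1)$ and $\ell=(4,0,2)$ both give limit equilibria. Half of block 3 buys in the first, and all of it buys in the second.

## 6 Optimal Price Sequence and Price Discrimination

We compare gradual prices with all *posted-price policies*. Such a policy has a finite horizon, and its prices may depend on the buyer's identity and on the purchase history. Define

$$R^*=\max_{x\in[0,1]^n}\Big\{\frac1n\sum_ix_iP(x_i)+\frac12\langle x,Gx\rangle\Big\},\qquad \mathcal R(\psi)=\max_{q\in[0,1]}\Big\{qP(q)+\frac\psi2q^2\Big\},$$

and let $x^*$ attain $R^*$. MMO's optimal revenue tends to $\mathcal R(\Psi(E))$ as $T\to\infty$.

**Theorem 3.** *Suppose Assumption 1 holds and the hazard rate $f/(1-F)$ is nondecreasing.*

*(a) No equilibrium of any posted-price policy earns more than $R^*+\gamma$ per buyer.*

*(b) There are starting prices $b_i\in[P(x_i^*),P(x_i^*)+d_i]$ for which $R=R^*$. If $\pi:=\min_iF(P(x_i^*)-d_i)>0$, then every equilibrium of every $\Delta$-gradual sequence with these starting prices earns $R^*$, up to the error in Theorem 2(b).*

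*(c) We have $R^*\le\mathcal R(\lambda)$. If $G$ is regular of degree $d$, then $R^*=\mathcal R(d)$ and the starting prices in (b) can be taken equal.*

The seller thus needs only one personalized number per buyer. She lets the buyers sort themselves along a common price increase, and adds each buyer's resulting gain $u_i$ to that buyer's starting price.

## 7 Aggregate Network Effect

Example 1 shows that revenue depends on block sizes, while $\Psi(E)$ does not. To reconcile the two, consider a seller who knows $E$ but not $\alpha$. Define

$$\psi_*=\min\{y^TEy:\ y\ge0,\ \mathbf 1^Ty=1\},\qquad \bar e=\max_{h,k}E_{hk}.$$

**Corollary 1.** *Let $E$ be symmetric and nonnegative, with $\psi_*>0$ and $\kappa\bar e<1$, and let the hazard rate be nondecreasing. Let $q$ attain $\mathcal R(\psi_*)$, set $b=P(q)$, and suppose $F(b-\bar e)>0$.*

*(a) Take any anonymous sequence starting at $b$, with positive steps of at most $\Delta\le1$ and total increase above $\bar e$. For all block sizes and in every equilibrium, it earns at least*

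$$\mathcal R(\psi_*)-O\big((\Delta+n^{-1/2})^{1/2}\big)$$

*per buyer. The constant depends only on $E$ and $F$.*

*(b) For suitable block sizes, some of which may be zero, no equilibrium of any posted-price policy earns more than $\mathcal R(\psi_*)+o(1)$ per buyer as $n\to\infty$.*

*If $E$ is positive definite and $E^{-1}\mathbf 1\ge0$, then $\psi_*=\Psi(E)$.*

The last condition holds for positive multiples of MMO's weakly tied matrices $I+\delta C$, when $C$ is symmetric and $\delta$ is small. Under the hypotheses of the corollary, their long-horizon formula is then the best revenue guarantee over unknown block sizes.

## 8 Conclusion

On undirected networks with individually weak links, and under Assumptions 1 and 2, a gradual price increase has an asymptotically unique expected revenue and sales curve. A convex program gives this outcome, and under a monotone hazard rate personalized starting prices make it optimal.

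Three questions remain open here. We have not identified the best *anonymous* sequence on an irregular network, where large price steps may be useful. We do not know the sharp threshold for $\kappa\lambda$. We also do not know whether the square-root rate in Theorem 2(b) can be improved.

## Appendix

### Proof of Lemma 1

Let $\eta=X-Y$, so that $\mathbb E\eta=0$. Since $\eta_i\le0$ when $w_i\ge\theta_i$ and $\eta_i\ge0$ otherwise,

$$\mathbb E\sum_iw_i\eta_i=\mathbb E\sum_i(w_i-\theta_i)\eta_i=-\mathbb E\sum_i|w_i-\theta_i|\,|\eta_i|.\tag{A.1}$$

Let $G^0$ be $G$ with its diagonal set to zero. Then

$$\sum_{i<j}g_{ij}X_iX_j=\tfrac12Y^TG^0Y+\eta^TG^0Y+\sum_{i<j}g_{ij}\eta_i\eta_j.$$

We bound the three terms in turn.

By independence, the first term has expectation $\frac12x^TG^0x\le\frac12x^TGx$.

The second has expectation

$$\mathbb E\,\eta^TG^0(Y-x)\le\sum_i\mathbb E\big|(G^0(Y-x))_i\big|\le n\gamma/2,$$

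because each $(G^0(Y-x))_i$ has mean zero and variance at most $\gamma^2/4$.

For the third, choose $\nu>0$ with $G\nu\le\lambda\nu$, by taking a Perron vector on each connected component. Put $\rho_i=|w_i-\theta_i|/\nu_i$. A product $\eta_i\eta_j$ is positive only if both factors are nonzero and $Y_i=Y_j$. Charging each such pair to an endpoint with the larger $\rho$ gives

$$\sum_{i<j}g_{ij}\eta_i\eta_j\le\sum_i|\eta_i|L_i,\qquad L_i=\sum_{j\ne i}g_{ij}\mathbf 1\{Y_j=Y_i,\ \rho_j\le\rho_i\}.$$

Given $w_i$, the indicators in $L_i$ are independent, and the $j$th requires $w_j$ to lie in an interval of length $\nu_j\rho_i$. Therefore

$$\mathbb E[L_i\mid w_i]\le\kappa\rho_i(G\nu)_i\le\kappa\lambda|w_i-\theta_i|\le|w_i-\theta_i|,\qquad \operatorname{Var}(L_i\mid w_i)\le\gamma^2/4.$$

It follows that $\mathbb E[|\eta_i|L_i]\le\mathbb E[|\eta_i|\,|w_i-\theta_i|]+\gamma/2$. Adding the three bounds to (A.1) and dividing by $n$ proves the lemma. ∎

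### Proof of Lemma 2

The function $\tilde M$ is a step function, so the maximum defining $\tilde u_i$ is attained at some $\zeta_i=z_{t_i}$. Since $\tilde u_i\ge0$, we have $\zeta_i\le d_i<z_T$, and hence $t_i<T$.

Let $N_i=\{v_i<b_i-d_i\}$. On this event every purchase gives $i$ negative utility, so in equilibrium she almost surely never buys. Consider the following deviation: buy in period $t_i+1$ if $v_i-b_i+\tilde u_i\ge0$, and otherwise never buy. She then buys with probability $y_i=D_i(\tilde u_i)$.

Through period $t_i$, the others observe only that $i$ has not bought. Valuations and randomizations are independent, so their purchases through that period have the same law as in equilibrium conditional on $N_i$, whatever her valuation. Set $\xi_i=1-\mathbf 1_{N_i}/\mathbb P[N_i]$, so that

$$\tilde M_j(\zeta_i)-\mathbb P[Z_j\le\zeta_i\mid N_i]=\mathbb E\big[\xi_i\mathbf 1\{Z_j\le\zeta_i\}\big].$$

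The deviation pays

$$S_i(\tilde u_i)-y_i\Big(z_{t_i+1}-\zeta_i+g_{ii}\tilde M_i(\zeta_i)+\sum_{j\ne i}g_{ij}\,\mathbb E\big[\xi_i\mathbf 1\{Z_j\le\zeta_i\}\big]\Big).$$

This is at most $U_i$. Using $g_{ii}\le\gamma$ and summing over $i$,

$$\sum_iU_i\ge\sum_iS_i(\tilde u_i)-n(\Delta+\gamma)-\sum_j\mathbb E\sum_{i\ne j:\ \zeta_i\ge Z_j}y_ig_{ij}\xi_i.$$

The $\xi_i$ are independent, with mean zero and variance at most $1/\pi$. Fix $j$, and list the other buyers in decreasing order of the deterministic numbers $\zeta_i$. The inner sum is then a partial sum, of random length, of the independent centered variables $y_ig_{ij}\xi_i$. By Doob's $L^2$ maximal inequality, the largest absolute partial sum has expectation at most

$$2\Big(\sum_ig_{ij}^2/\pi\Big)^{1/2}\le2\gamma/\sqrt\pi.$$

Since $\pi\le1$, the lemma follows. ∎

### Proof of Lemma 3

Let $\Theta=\frac1n\sum_{i,j}g_{ij}\sum_z\mu_i(\{z\})\mu_j(\{z\})\ge0$. By symmetry of $G$, every plan satisfies

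$$\frac1n\sum_i\int(GM(z))_i\,d\mu_i=\frac{\langle x,Gx\rangle+\Theta}2,\qquad \frac1n\sum_i\int(GM(z-))_i\,d\mu_i=\frac{\langle x,Gx\rangle-\Theta}2.$$

Hence

$$\Lambda=\frac1n\sum_i\int\big[u_i+z-(GM(z))_i\big]d\mu_i+\frac\Theta2=\frac1n\sum_i\int\big[u_i+z-(GM(z-))_i\big]d\mu_i-\frac\Theta2.\tag{A.2}$$

For a feasible plan both integrands are nonnegative, so $\Lambda\ge\Theta/2\ge0$. If (4.2) holds, the second expression gives $\Lambda=-\Theta/2$, so $\Lambda=\Theta=0$. Conversely, $\Lambda=0$ forces $\Theta=0$, and the second expression then gives (4.2). ∎

### Proof of Lemma 4

For $\delta\in(0,1]$, let $\mathcal Z$ be the set of multiples of $\delta$ in $[0,\bar d+\delta]$. Given probability vectors $\beta_i$ on $\mathcal Z$ and $x\in[0,1]^n$, put

$$\mu_i=x_i\beta_i,\qquad u_i=\max_{z\in\mathcal Z}\{(GM(z-))_i-z\}\in[0,d_i].$$

Map $(\beta,x)$ to the set of all $(\beta',x')$ such that each $\beta_i'$ is supported on the maximizers and $x_i'=D_i(u_i)$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem.

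At the fixed point (4.2) holds, so $\Lambda\le0$ by (A.2). Moreover,

$$(GM(z))_i-z\le u_i+\delta\quad\text{for all }z\ge0.$$

For $z\le\bar d$ this follows by comparing with the first grid point strictly above $z$. For $z>\bar d$ the left side is negative.

Let $\delta\to0$ along a subsequence on which $u$ converges and each $\mu_i$ converges weakly on $[0,\bar d+1]$. The limit satisfies $x_i=D_i(u_i)$ and $\Lambda\le0$. It satisfies (4.1) at continuity points of $M$, and hence everywhere by right-continuity. Lemma 3 now gives (4.2). ∎

### Proof of Proposition 1

Apply Lemma 5 with both plans equal to the limit equilibrium, so that $\Gamma=2\Lambda=0$. Take $\sigma(z)=z+t\xi(z)$, with $\xi\in C_c^\infty(0,\infty)$ and $t$ small. Uniformly in $z$,

$$\sigma^{-1}(z)=z-t\xi(z)+t^2\xi(z)\xi'(z)+O(t^3).$$

Dividing (4.3) by $t^2$ and letting $t\to0$ gives $\int(\xi^2)'\,dQ\ge0$.

Now let $\chi\in C_c^\infty(0,\infty)$ be nonnegative, and let $\omega\in C_c^\infty(0,\infty)$ equal one on its support. The choice $\xi=\omega\sqrt{\chi+s}$ has $\xi^2=\chi+s\omega^2$. Letting $s\downarrow0$ gives $\int\chi'\,dQ\ge0$. Thus $Q''\le0$ on $(0,\infty)$ in the sense of distributions. Since $Q$ is right-continuous, it is concave on $[0,\infty)$.

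It follows that $Q$, and hence each $M_i$, is locally Lipschitz on $(0,\infty)$. For almost every $z>0$, all derivatives $M_i'(z)$ exist and (4.2) holds at $z$ for every $i$ with $M_i'(z)>0$. For such $i$, the point $z$ maximizes $(GM(\cdot))_i-(\cdot)$, so $(GM'(z))_i=1$.

Let $r_h=\frac1n\sum_{i\text{ in block }h}M_i'(z)$ and $J=\{h:r_h>0\}$. Then $E_Jr_J=\mathbf 1$, and

$$Q'(z)=\mathbf 1^Tr_J=r_J^TE_Jr_J=\mathbf 1^TE_J^+\mathbf 1.\tag{A.3}$$

The nonincreasing function $Q'$ therefore takes finitely many values almost everywhere, so $Q$ has finitely many linear pieces. ∎

### Proof of Theorem 3

**Part (a).** Fix a policy and an equilibrium, and let $V_i(v)\ge0$ be the best payoff available to buyer $i$ with valuation $v$. By independence, the payoff of each of her plans is affine in $v$, with slope equal to its purchase probability. Thus $V_i$ is convex and $V_i'(v)=\mathbb E[X_i\mid v_i=v]$ almost everywhere. Integrating by parts,

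$$\mathbb EV_i(v_i)\ge\mathbb E\Big[X_i\,\frac{1-F(v_i)}{f(v_i)}\Big].$$

Revenue equals total surplus minus buyers' utility. With $\varphi(v)=v-(1-F(v))/f(v)$, total expected revenue is therefore at most

$$\mathbb E\Big[\sum_i\varphi(v_i)X_i+\sum_{i<j}g_{ij}X_iX_j\Big].$$

The hazard rate condition gives $\varphi(v')-\varphi(v)\ge v'-v$ for $v'>v$. So $w_i=\varphi(v_i)$ satisfies the hypothesis of Lemma 1. Since $\mathbb E[\varphi(v)\mathbf 1\{v\ge P(s)\}]=sP(s)$, that lemma bounds the revenue per buyer by $R^*+\gamma$.

**Part (b).** Apply Lemma 4 with the constant functions $D_i\equiv x_i^*$ to obtain a plan $(\mu,u)$, and set $b_i=P(x_i^*)+u_i$. Then $1-F(b_i-u_i)=x_i^*$, so this plan is a limit equilibrium for $b$. By Lemma 3,

$$R=\frac1n\sum_ix_i^*P(x_i^*)+\langle u,x^*\rangle+c=\frac1n\sum_ix_i^*P(x_i^*)+\frac12\langle x^*,Gx^*\rangle=R^*.$$

Since $b_i\ge P(x_i^*)$, Assumption 2 holds with the stated $\pi$, and Theorem 2 applies.

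**Part (c).** The inequality $\langle x,Gx\rangle\le\lambda\|x\|^2$ gives $R^*\le\mathcal R(\lambda)$. If $G$ is regular, then $\lambda=d$, and equality holds at $x^*=q\mathbf 1$, where $q$ attains $\mathcal R(d)$. In (b) we may then use the uniform plan with $u=0$ from Section 5, or put all mass at zero if $dq=0$. This gives $b_i=P(q)$ for all $i$. ∎

### Proof of Corollary 1

**Part (a).** For all block sizes, $\lambda\le\bar d\le\bar e$ and $\gamma\le\bar e/\sqrt n$. Assumptions 1 and 2 thus hold uniformly, with $\pi=F(b-\bar e)$. By Theorem 2, it suffices to show $R\ge\mathcal R(\psi_*)$.

First, $b>0$. Indeed, the derivative of $sP(s)+\psi_*s^2/2$ is $P(s)+s(P'(s)+\psi_*)$. Since $\psi_*\le\bar e<1/\kappa$, this is negative wherever $P(s)\le0$, so no such point is a maximizer.

Next, $\psi_*>0$ implies $g_{ii}>0$ for all $i$, so $Q(0)=0$ by Lemma 3. By (A.3), $Q'=r^TEr\ge\psi_*(Q')^2$ almost everywhere. Hence $Q(z)\le z/\psi_*$, and

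$$c=\int_0^\infty\big(Q(\infty)-Q(z)\big)dz\ge\tfrac12\psi_*Q(\infty)^2.$$

Finally, $u\ge0$ gives $Q(\infty)\ge q$. Therefore $R\ge bq+\psi_*q^2/2=\mathcal R(\psi_*)$.

**Part (b).** Let $y$ attain $\psi_*$. The first-order conditions give $(Ey)_h=\psi_*$ on the support of $y$. Leave the other blocks empty, and choose the block fractions to converge to $y$. Then $\bar d\to\psi_*$. By Theorem 3, revenue is at most $\mathcal R(\bar d)+\gamma$, which tends to $\mathcal R(\psi_*)$.

For the last claim, the Cauchy–Schwarz inequality gives $(\mathbf 1^Ty)^2\le(y^TEy)(\mathbf 1^TE^{-1}\mathbf 1)$. Equality holds at $y=\Psi(E)E^{-1}\mathbf 1$, which lies in the simplex. ∎
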